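# Minimax Coverage Error of Equal-Width Confidence Bands for Distributional and Quantile Treatment Effects in Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform confidence bands for distributional and quantile treatment effects in fuzzy regression discontinuity designs are known to be valid to first order. This paper asks how accurate they can be made. We consider bands of equal width $O((nh)^{-1/2})$ around the local polynomial Wald estimator, and allow any critical value that uses outcomes only within a fixed multiple of the bandwidth $h$ from the cutoff. Suppose that $\beta$ derivatives in the running variable are bounded, the polynomial order is at least $\beta-1$, and $h$ is nonrandom with $n^{\varepsilon-1}\le h\le n^{-1/(2\beta+1)}$. For distributional effects, the minimax absolute coverage error is then $(nh)^{-1/2}+(nh)^{1/2}h^\beta$, up to logarithms. For $\beta=3$ the best rate is $n^{-3/8}$, the square root of the known pointwise rate for mean effects. For quantile effects, the first term becomes $(nh)^{-\gamma/2}$ when complier densities are Hölder of order $\gamma<1/2$ and outcome distribution functions are Hölder of order $2\gamma$. At $\gamma=0$ the error does not vanish. A multiplier bootstrap attains the vanishing rates.

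**Keywords:** bandwidth choice, coverage error, local Wald estimator, minimax lower bound, multiplier bootstrap, regression discontinuity design

**JEL Codes:** C12, C14, C21

## 1 Introduction

Studies based on the regression discontinuity design (RDD) often report effects on the whole outcome distribution, together with a uniform confidence band. Chiang, Hsu, and Sasaki (2019; henceforth CHS) construct such bands for sharp and fuzzy designs. They center the band at a bias-corrected local Wald estimator, calibrate it by a multiplier bootstrap, and prove that its coverage converges to the nominal level at each fixed distribution.

CHS leave optimal coverage accuracy for distribution and quantile functions as an open question (their Remark 4). In practice they borrow a rule for mean effects, which shrinks a bandwidth of order $n^{-1/5}$ to order $n^{-1/4}$. For a mean effect, this rule yields a coverage error of order $n^{-3/4}$ (Calonico, Cattaneo, and Farrell, 2020). One might hope for the same accuracy in bands, if necessary after an Edgeworth correction or an iterated bootstrap.

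This paper shows that such accuracy is unattainable in the worst case, and finds what is attainable. We keep the form of the CHS band: the local Wald estimator with a nonrandom bandwidth $h$, plus or minus a half-width of order $(nh)^{-1/2}$. The half-width may be any function of the running variables, the data in a window of order $h$, and auxiliary random numbers. With three bounded derivatives in the running variable and local quadratic fitting, our findings are as follows. All rates are up to logarithms.

1. For distributional effects, the minimax coverage error is $(nh)^{-1/2}+(nh^7)^{1/2}$. This is the square root of the pointwise rate throughout our range of bandwidths. The order $n^{-1/4}$ remains optimal, but it delivers $n^{-3/8}$.
2. For quantile effects, suppose that complier densities are Hölder of order $\gamma\in(0,1/2)$ and outcome distribution functions are Hölder of order $2\gamma$. The minimax error is $(nh)^{-\gamma/2}+(nh^7)^{1/2}$, and the best bandwidth is *larger* than $n^{-1/5}$.
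3. Suppose that complier densities are only continuous and bounded above and away from zero, and that noncompliers' outcomes may be arbitrarily concentrated. Then no such critical value makes the coverage of the quantile band converge uniformly to the nominal level.

The lower bounds are the main contribution. The matching upper bounds are attained by a version of the CHS bootstrap.

Section 2 reviews earlier work. Section 3 explains the results informally, Section 4 states them, and Section 5 discusses their scope. Section 6 summarizes. The appendix contains the proofs.

## 2 Relation to the Literature

**Literature on Distributional Effects in Local Designs:** Frandsen, Frölich, and Melly (2012) identify and estimate complier distributions in the fuzzy RDD. Shen and Zhang (2016) test distributional hypotheses, and Qu and Yoon (2019) give uniform quantile inference for sharp designs. Schindl and Wasserman (2026) use the CHS band for inference on distances between distributions. Ma, Sasaki, and Yu (2026) construct covariate-adjusted quantile bands and also leave coverage-optimal bandwidths aside. These results on bands are of first order.

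**Literature on Coverage Error:** The closest work is that of Calonico, Cattaneo, and Farrell (2020, 2022), who analyze the robust bias-corrected intervals of Calonico, Cattaneo, and Titiunik (2014). For a bias-corrected local linear estimator of a sharp mean effect, Theorem 3.1(b) of the 2020 paper gives coverage error terms of orders $(nh)^{-1}$, $nh^7$, and $h^3$. The 2022 paper compares pointwise intervals by their worst-case absolute coverage error. We adopt that criterion, which also appears in Hall and Jing (1995). Falk and Kaufmann (1991) and Hall (1993) study the accuracy of particular bootstrap methods for a quantile and for smooth curves, respectively. We know of no earlier lower bound over critical values for the bands considered here.

**Literature on Limits of Inference:** Kamat (2018) and Bertanha and Moreira (2020) prove impossibility results for the RDD when smoothness in the running variable is not uniformly bounded. Our classes impose such a bound. Armstrong and Kolesár (2018) study the length of valid intervals, for which over-coverage is permitted. Our criterion counts errors in both directions.

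**Literature on the Methods of Proof:** Priors with matched moments are a standard tool for nonsmooth functionals (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011). We use them to hide the amplitude of an oscillation in the treatment effect. The upper bounds need a Gaussian coupling of the type due to Komlós, Major, and Tusnády (1975). We derive it from the martingale embedding method of Eldan, Mikulincer, and Zhai (2020), using an operator norm estimate in place of their trace estimate.

## 3 An Overview

We observe $n$ independent copies of $(Y,D,X)$, where $D$ is a binary treatment and the cutoff is $X=0$. For $d\in\{0,1\}$ and $y\le\infty$, let
$$
\mu_d(x,y)=P(Y\le y,D=d\mid X=x),\qquad \Delta_d(y)=\mu_d(0^+,y)-\mu_d(0^-,y),\qquad \kappa_d=\Delta_d(\infty).
$$
The first-stage jump is $\kappa=\kappa_1=-\kappa_0$. The complier distribution functions are $F_d=\Delta_d/\kappa_d$, with quantiles $Q_d(\theta)=\inf\{y:F_d(y)\ge\theta\}$. The two targets are
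$$
\tau_F=F_0-F_1\qquad\text{and}\qquad\tau_Q=Q_1-Q_0 .
$$
The band for $\tau_Q$ is over $\Theta=[a,1-a]$, where $0<a<1/2$. The band for $\tau_F$ is over a fixed compact interval of outcomes, which we rescale to be $\Theta$ as well.

Let $\hat\mu_d(x,y)$ be the one-sided local polynomial fits of order $p$ at the cutoff, with kernel $K$ and bandwidth $h$. Their jump is
$$
\hat\Delta_d(y)=\sum_{i=1}^n\omega_i1\{Y_i\le y,D_i=d\},
$$
where the weights $\omega_i$ depend only on $X_1,\dots,X_n$. Substitution gives $\hat\kappa_d$, $\hat F_d$, $\hat Q_d$, $\hat\tau_F$, and $\hat\tau_Q$, as in CHS. They may be defined arbitrarily when a required inverse does not exist. The band is $\hat\tau\pm\hat c$, and we write $N=nh$.

The table compares rates for three bounded derivatives and $p=2$, omitting logarithms. Its first row is from Calonico, Cattaneo, and Farrell (2020), under their conditions.

| Target | Coverage error | Best $h$ | Best error |
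|---|---|---|---|
| Mean effect, pointwise | $N^{-1}+Nh^6$ | $n^{-1/4}$ | $n^{-3/4}$ |
| Band for $\tau_F$ | $N^{-1/2}+N^{1/2}h^3$ | $n^{-1/4}$ | $n^{-3/8}$ |
| Band for $\tau_Q$, $0<\gamma<1/2$ | $N^{-\gamma/2}+N^{1/2}h^3$ | $n^{-(1+\gamma)/(7+\gamma)}$ | $n^{-3\gamma/(7+\gamma)}$ |

The difference between intervals and bands has a simple source. Moving a scalar parameter by $\delta$ brings it closer to one end of a symmetric interval and farther from the other, so the first-order effects on coverage cancel. A rapid oscillation of amplitude $\delta$ brings a curve closer to both edges of a band. Coverage then falls by order $\delta\sqrt N$.

A critical value could compensate if the data revealed the amplitude. We hide it in three ways.

- The oscillation can be confined to running variables very near the cutoff. This allows $\delta\approx h^3$.
- It can be finer than the gaps between observed outcomes. This allows $\delta\approx1/N$.
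- In a fuzzy design, it can lie under narrow heaps in the always-takers' outcomes. The heaps cancel in the Wald estimand, but their sampling noise conceals the compliers' distribution there. Inverting $\hat F_1$ moves this noise to slightly different quantile indices, which leaves the hidden oscillation exposed to the edge of the band. This allows $\delta\approx N^{-(1+\gamma)/2}$.

## 4 Minimax Coverage Error

### 4.1 The Framework

Fix $\alpha\in(0,1)$, an integer $\beta\ge1$, and constants $M\ge3$, $B\ge1$, and $\varepsilon\in(0,1/2)$.

**Assumption K.** (a) $K$ is nonnegative and continuous on $[-1,1]$, vanishes elsewhere, and has $K(0)>0$. (b) The bandwidth is nonrandom and $n^{\varepsilon-1}\le h\le n^{-1/(2\beta+1)}$.

**Assumption S.** (a) On $[-1,1]$, $X$ has a density with values in $[1/M,M]$, and the distribution of $Y$ given $X=x$ is continuous. (b) For every $(y,d)$, the derivatives of $\mu_d(\cdot,y)$ of orders $1,\dots,\beta$ exist and are bounded by $M$ on $[-1,0)$ and $(0,1]$. (c) $\kappa\ge1/M$, and $F_0,F_1$ are distribution functions.

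**Assumption F.** For $d=0,1$, $a/2\le F_d\le1-a/2$ on $\Theta$.

**Assumption Q($\gamma$).** (a) On $[Q_d(a/2),Q_d(1-a/2)]$, each $F_d$ has a continuous density $f_d$ with $1/M\le f_d\le M$ and $|f_d(y)-f_d(y')|\le M|y-y'|^\gamma$. (b) $P(y<Y\le y+v\mid X=x)\le Mv^{2\gamma}$ for all $y$, $v>0$, and $|x|\le1$.

Let $\mathcal P_F$ be the class of distributions satisfying S and F, and let $\mathcal P_Q(\gamma)$ be the class satisfying S and Q($\gamma$).

The upper limit in K(b) is the bandwidth at which the worst-case bias reaches the standard error. Assumption S(c) excludes weak jumps. As in the CHS treatment of distribution functions, $\mathcal P_F$ requires no derivatives in $y$. Assumption Q($\gamma$)(b) limits heaping in the observed outcomes, including those of noncompliers. It is vacuous at $\gamma=0$, and Q(0) is essentially Assumption FQRD(iv) of CHS with fixed bounds on the densities.

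The *local data* $\mathcal D$ consist of $X_1,\dots,X_n$, the pairs $(Y_i,D_i)$ with $|X_i|\le Bh$, and independent auxiliary random numbers. Let $\mathcal C_n$ be the set of all measurable functions $\hat c$ of $\mathcal D$ with values in $[0,B/\sqrt N]$. After truncation at $B/\sqrt N$, this set contains every bootstrap, iterated bootstrap, subsampling, and Edgeworth-corrected half-width computed from the local data. Define
$$
\mathcal E_F(\hat c)=\sup_{P\in\mathcal P_F}\Big|P\Big(\sup_\Theta|\hat\tau_F-\tau_F|\le\hat c\Big)-(1-\alpha)\Big| .
$$
Define $\mathcal E_{Q,\gamma}(\hat c)$ in the same way from $\tau_Q$ and $\mathcal P_Q(\gamma)$. Finally, put
$$
r_F=N^{-1/2}+N^{1/2}h^\beta,\qquad r_Q=N^{-\gamma/2}+N^{1/2}h^\beta .
$$

### 4.2 Lower Bounds

Both lower bounds hold for every fixed polynomial order $p\ge0$.

**Theorem 1 (Distributional Effects).** *Under Assumption K, there is $C<\infty$ such that, for all large $n$,*
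$$
\inf_{\hat c\in\mathcal C_n}\mathcal E_F(\hat c)\ge r_F/(\log n)^C .
$$
*This remains true if the jump $\kappa$ is fixed at any known value in $[1/M,1]$.*

**Theorem 2 (Quantile Effects).** *Suppose that Assumption K holds.*

*(i) For $0<\gamma<1/2$, there is $C<\infty$ such that, for all large $n$,*
$$
\inf_{\hat c\in\mathcal C_n}\mathcal E_{Q,\gamma}(\hat c)\ge r_Q/(\log n)^C .
$$

*(ii) $\liminf_{n\to\infty}\inf_{\hat c\in\mathcal C_n}\mathcal E_{Q,0}(\hat c)>0$.*

*Both parts remain true if $\kappa$ is fixed at any known value in $[1/M,1)$.*

The proofs are in Appendices A.3–A.5. The least favorable distributions depend on $n$. Each has infinitely differentiable densities on its support on either side of the cutoff, and so meets the smoothness conditions of CHS. Part (ii) is therefore compatible with their fixed-distribution result. It shows that no critical value in $\mathcal C_n$ makes that result uniform over $\mathcal P_Q(0)$.

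### 4.3 Attainment by the Multiplier Bootstrap

We make two changes to the CHS bootstrap, besides truncating it. We use the exact weights $\omega_i$ in place of their limits, and we estimate $1/f_d(Q_d)$ by a difference quotient in the manner of Siddiqui (1960).

**Algorithm 1.**

*Step 1.* Draw independent standard normal $\xi_1,\dots,\xi_n$ and compute
$$
Z_d^*(y)=\sum_i\xi_i\omega_i\big[1\{Y_i\le y,D_i=d\}-\hat\mu_d(X_i,y)\big],\qquad
\mathbb F_d^*(y)=\frac{Z_d^*(y)-\hat F_d(y)Z_d^*(\infty)}{\hat\kappa_d}.
$$

*Step 2.* With $\hat q_d(\theta)=\sqrt N\,[\hat Q_d(\theta+N^{-1/2})-\hat Q_d(\theta)]$, compute
$$
T_F^*=\sup_\Theta|\mathbb F_1^*-\mathbb F_0^*|,\qquad T_Q^*=\sup_\Theta\big|\hat q_1\mathbb F_1^*(\hat Q_1)-\hat q_0\mathbb F_0^*(\hat Q_0)\big| .
$$

*Step 3.* Let $\hat c_F$ and $\hat c_Q$ be the $(1-\alpha)$-quantiles of $T_F^*$ and $T_Q^*$ given the data, truncated at $B/\sqrt N$.

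**Theorem 3 (Upper Bounds).** *Suppose that Assumption K holds, $p\ge\beta-1$, and $0<\gamma<1/2$. If $B$ is a sufficiently large constant, there is $C<\infty$ such that, for all large $n$,*
$$
\mathcal E_F(\hat c_F)\le r_F(\log n)^C\qquad\text{and}\qquad\mathcal E_{Q,\gamma}(\hat c_Q)\le r_Q(\log n)^C .
$$

Appendix A.6 gives the proof. Balancing the two terms in each rate yields the following.

**Corollary 1 (Coverage-Optimal Bandwidths).** *Under the conditions of Theorem 3, minimize the worst-case coverage error over $\hat c\in\mathcal C_n$ and over the bandwidths in Assumption K. Up to logarithmic factors:*

*(i) the minimum for $\tau_F$ is $n^{-\beta/(2\beta+2)}$, attained at $h=n^{-1/(\beta+1)}$;*

*(ii) the minimum for $\tau_Q$ is $n^{-\beta\gamma/(2\beta+1+\gamma)}$, attained at $h=n^{-(1+\gamma)/(2\beta+1+\gamma)}$.*

**Remark 1.** Local quadratic fitting exploits $\beta=3$. CHS also assume that the third derivative is Lipschitz. If that Lipschitz constant is bounded over the class, Theorem 1 applies with $\beta=4$ and gives the floor $n^{-2/5}$ for $\tau_F$. No finite $\beta$ reaches $n^{-1/2}$.

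## 5 Scope of the Results

The theorems concern equal-width bands around the local Wald estimator. They do not cover other centers, other shapes, or data-driven bandwidths. They also do not rule out conservative bands. Rather, a band of our form that never under-covers on the class must over-cover somewhere by the stated amount.

The cap on $\hat c$ excludes uninformative rules that randomize between zero and an enormous width. It is used only once in the lower bounds, where uniform tightness of $\sqrt N\hat c$ would suffice. Locality excludes rules that measure the realized error of $\hat\tau$ with a much more accurate second estimator. The CHS bootstrap for distribution functions is local. Their bootstrap for quantiles is local when its density estimators use a bandwidth $O(h)$ in the running variable.

For quantile effects, the term $N^{-\gamma/2}$ is derived from heaped always-takers. We do not claim it for sharp designs or for uniformly bounded noncomplier densities. The minimax rate for complier densities of Hölder order $1/2$ or more is not determined here. Our powers of $\log n$ are large and have not been optimized, so the results describe rates and not errors at a given sample size.

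## 6 Summary

We have determined, up to logarithms, the minimax coverage error of locally calibrated equal-width bands over the classes $\mathcal P_F$ and $\mathcal P_Q(\gamma)$, $\gamma<1/2$. Smoothing bias enters this error linearly, and no higher-order calibration improves on Algorithm 1 by a power of $n$.

For practitioners, the results support the order $n^{-1/4}$ for local quadratic distributional bands, although the resulting accuracy is lower than for a mean. For fuzzy quantile bands with rough complier densities and heaped noncompliers, shrinking the bandwidth from $n^{-1/5}$ to $n^{-1/4}$ worsens the worst-case rate.

## A Mathematical Appendix

Constants $c,C>0$ may change from line to line. They depend only on the fixed quantities of Sections 3 and 4 and, in the lower bounds, on $\kappa$. They never depend on $n$ or on the integer $k$ introduced below. We write $\operatorname{osc}_If=\sup_If-\inf_If$. The *window* is $\{i:|X_i|\le h\}$. Let
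$$
Z_d(y)=\sum_i\omega_i\big[1\{Y_i\le y,D_i=d\}-\mu_d(X_i,y)\big],
$$
and let $Z^\xi_d$ be the same sum with its $i$-th term multiplied by $\xi_i$.

### A.1 Weights and Oscillations

**Lemma 1.** *Under Assumptions K and S, there is an event $\Omega_n$, determined by the $X_i$, with $P(\Omega_n^c)\le Ce^{-cN}$, on which the following hold.*

*(i) The window has at most $CN$ members. The weights vanish outside it, satisfy $|\omega_i|\le C/N$, and sum to $1$ on the right and to $-1$ on the left. Also $\sum_{X_i\ge0}\omega_i^2\ge c/N$.*

*(ii) $\sup_y|\hat\Delta_d-\Delta_d-Z_d|\le Ch^\beta$.*

*(iii) Let $I$ be an interval with $P(Y\in I,D=d\mid X=x)\le v$ for $|x|\le h$. For $z\ge1$, with conditional probability at least $1-e^{-z}$ given the $X_i$,*
$$
\operatorname{osc}_IZ_d\le C\big(\sqrt{vz/N}+z/N\big).
$$

*Proof.* Consider the one-sided kernel-weighted Gram matrices of $(1,X_i/h,\dots,(X_i/h)^p)$. Their expectations have eigenvalues at least $cN$. By Bernstein's inequality for their entries and for the window count, outside probability $Ce^{-cN}$ the matrices have eigenvalues at least $cN$ and the count is at most $CN$. This bounds the weights. Polynomial reproduction gives their sums and, with Taylor's theorem, part (ii) when $p\ge\beta-1$. Part (ii) is asserted and used only in that case. The Cauchy–Schwarz inequality gives the last claim in (i).

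For (iii), let $V$ be the largest absolute increment of $Z_d$ from the left end of $I$. Symmetrization, followed by Doob's inequality along the ordered outcomes, gives $EV\le4(v\sum\omega_i^2)^{1/2}$. The inequality of Klein and Rio (2005), for independent centered summands bounded by $b$ with variance sum at most $\sigma^2$, is
$$
P(V\ge EV+x)\le\exp\{-x^2/(2\sigma^2+4bEV+3bx)\}.
$$
Apply it with $b=C/N$ and $\sigma^2=Cv/N$. ∎

Outcomes in the window have no ties almost surely. Hence, on $\Omega_n\cap\{\hat\kappa_1\ge\kappa/2\}$, the jumps of $\hat F_d$ are $O(1/N)$ and
$$
0\le\hat F_d(\hat Q_d(\theta))-\theta\le C/N\qquad(0<\theta<1).\tag{A.1}
$$

### A.2 Gaussian Coupling

**Lemma 2.** *Let $A=\sum_{i\le n}A_i$, where the $A_i$ are independent symmetric matrices of dimension at most $n^3$ with $0\preceq A_i\preceq I$. Let $\bar A=EA$. With probability at least $1-n^{-10}$,*
$$
\|A^{1/2}-\bar A^{1/2}\|_{op}\le C(\log n)^{3/2}.
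$$

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). A sum of independent centered symmetric $m\times m$ matrices of norm at most $b$, whose expected squares have a sum of norm at most $\sigma^2$, exceeds $x$ in norm with probability at most $2m\exp\{-x^2/(2\sigma^2+2bx/3)\}$.

For the matrices $(\bar A+\lambda)^{-1/2}(A_i-EA_i)(\bar A+\lambda)^{-1/2}$ we may take $b=\sigma^2=1/\lambda$. Let $\lambda_0$ be a large multiple of $\log n$. A union bound over dyadic $\lambda$ and monotonicity show that, with the required probability,
$$
\pm(A-\bar A)\preceq e_\lambda(\bar A+\lambda)\quad\text{for all }\lambda\in[\lambda_0,n^2],\qquad e_\lambda=C\sqrt{\log n/\lambda}\le1/2 .
$$
In this range $\|(\bar A+\lambda)^{-1}-(A+\lambda)^{-1}\|\le2e_\lambda/\lambda$. The same norm is at most $1/\lambda$ for $\lambda<\lambda_0$, and at most $n/\lambda^2$ for $\lambda>n^2$. Insert these bounds in
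$$
A^{1/2}-\bar A^{1/2}=\frac1\pi\int_0^\infty\lambda^{1/2}\big[(\bar A+\lambda)^{-1}-(A+\lambda)^{-1}\big]d\lambda .\qquad∎
$$

**Lemma 3.** *Condition on running variables in $\Omega_n$. Let $\mathcal G$ be a grid of at most $n^2$ points including $\infty$. Let $G$ be a centered Gaussian vector with the covariance of $Z=(Z_d(y))_{d\in\{0,1\},\,y\in\mathcal G}$.*

*(i) $Z$ and $G$ can be coupled so that $\max|Z-G|\le C(\log n)^4/N$ with probability at least $1-n^{-2}$.*

*(ii) With probability at least $1-n^{-2}$, the conditional law of $Z^\xi$ given the data admits the same coupling with $G$.*

*Proof.* **Step 1.** The grid divides $\{0,1\}\times\mathbb R$ into at most $2n^2$ ordered pieces. Form a binary tree with these pieces as leaves, and let $\phi_i$ be the vector of indicators that $(D_i,Y_i)$ belongs to each node. It has $O(\log n)$ nonzero entries, and its possible values are linearly independent. Put
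$$
\eta_i=cN(\log n)^{-1/2}\omega_i(\phi_i-E\phi_i).
$$
For small $c$, $\eta_i$ is centered and takes values at the vertices of a simplex of diameter at most one. Each set $\{d\}\times(-\infty,y]$ with $y\in\mathcal G$ is a disjoint union of $O(\log n)$ nodes. Thus each coordinate of $Z$ is $v'\sum\eta_i$ for a vector with $|v|\le C\log n/N$, and the corresponding coordinate of $Z^\xi$ is $v'\sum\xi_i\eta_i$. Let $\Sigma=\sum E\eta_i\eta_i'$.

**Step 2.** Independently for each $i$, start a Brownian motion at zero in the smallest face of the simplex containing zero. When it reaches the relative boundary, continue in the smaller face, and stop at a vertex. The result is a bounded martingale whose quadratic variation has derivative $\Pi_{it}$, an orthogonal projection. Barycentric coordinates are martingales, so the terminal value has the law of $\eta_i$.

Before the stopping time $\sigma_i$, we have $\operatorname{tr}\Pi_{it}\ge1$. Since the diameter is at most one, $E\sigma_i\le1$ from any starting point. The Markov property gives $P(\sigma_i>2j)\le2^{-j}$.

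**Step 3.** Put $A_t=\sum_i\Pi_{it}$ and $\bar A_t=EA_t$. On an enlarged space, the sum of these martingales is $\int A_t^{1/2}d\mathbb W_t$ for a standard Brownian motion $\mathbb W$. The vector $\Gamma=\int_0^\infty\bar A_t^{1/2}d\mathbb W_t$ is $N(0,\Sigma)$. The martingale ending at $v'(\sum\eta_i-\Gamma)$ has quadratic variation at most
$$
|v|^2\int_0^\infty\|A_t^{1/2}-\bar A_t^{1/2}\|^2dt .
$$
Take $t_0$ to be a large multiple of $\log n$. The integral over $t>t_0$ has expectation at most $2\sum_iE(\sigma_i-t_0)_+\le n^{-8}$. For each $t\le t_0$, the integrand is at most $n$, and by Lemma 2 it is at most $C\log^3n$ outside probability $n^{-10}$.

By Markov's inequality, the whole integral is therefore at most $C\log^4n$ outside probability $n^{-7}$. The exponential martingale inequality and a union bound over coordinates give $|v'(\sum\eta_i-\Gamma)|\le C|v|(\log n)^{5/2}$. This proves (i).

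**Step 4.** Given the data, $\sum\xi_i\eta_i$ is $N(0,\hat\Sigma)$ with $\hat\Sigma=\sum\eta_i\eta_i'$. Lemma 2 bounds $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|$. Applying both square roots to the same standard normal vector proves (ii). ∎

### A.3 A General Lower Bound

Let $k$ be a large integer and $\mathcal I=[a/4,1-a/4]$. Fix a smooth function $b$ that equals one on $\mathcal I$ and vanishes near $0$ and $1$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$.

Each construction specifies nonoverlapping intervals of length $w$ in $\mathcal I$, called *runs*. Each run is divided into $k^3$ *cells* of length $\ell=w/k^3$. If the cells have centers $z_1,\dots,z_J$, put
$$
\psi_u(y)=\sum_{j=1}^Ju_j\varphi\big(2(y-z_j)/\ell\big),\qquad u\in[-1,1]^J .
$$
The construction also specifies an amplitude $\delta$, a smooth function $g$ supported in $\mathcal I$, a smooth density $f_A$ on $[0,1]$, and a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$.

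For $s=(s_0,s_1)$ of order $N^{-1/2}$, define $P_{s,u}$ as follows. The running variable is uniform on $[-1,1]$. Independently of it, a unit is a complier with probability $\kappa$ and an always-taker otherwise. Always-takers have outcome density $f_A$. Untreated and treated compliers have, respectively, the conditional distribution functions
$$
y+s_0b(y)\qquad\text{and}\qquad y+s_1b(y)-g(y)-\delta\chi(x)\psi_u(y),\qquad 0\le y\le1 .
$$
Write $R_u=g+\delta\psi_u$. On $\Theta$, both targets have the form
$$
\tau=s_0-s_1+\rho_u,\qquad \rho_u=R_u\ \text{ for }\tau_F,\qquad\rho_u=R_u\circ Q_1\ \text{ for }\tau_Q.\tag{A.2}
$$
Indeed, $Q_0(\theta)=\theta-s_0$ and $Q_1(\theta)=\theta-s_1+R_u(Q_1(\theta))$. The function $\rho_u$ may depend on $s_1$, but not on $s_0$.

Under $P_{0,u}$, put $\bar\chi=\sum_{X_i\ge0}\omega_i\chi(X_i)$ and $\hat R=g+\delta\bar\chi\psi_u$. On the event in (A.1), we have $\hat\Delta_d(y)=\kappa_d(y-d\hat R(y))+Z_d(y)$ for $0\le y\le1$. Using (A.1) and $Z_0(\infty)+Z_1(\infty)=0$, we obtain
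$$
\hat Q_d(\theta)=\theta+d\hat R(\hat Q_d(\theta))-\frac{Z_d(\hat Q_d(\theta))-\theta Z_d(\infty)}{\kappa_d}+O(1/N),\tag{A.3}
$$
$$
\hat\tau_F=\frac{\kappa\hat R-Z_0-Z_1}{\hat\kappa_1},\qquad
\hat\tau_Q=\hat R(\hat Q_1)-\frac{Z_1(\hat Q_1)+Z_0(\hat Q_0)}{\kappa}+O(1/N).\tag{A.4}
$$

Let $\mathcal U_0=[-1+k^{-2},1-k^{-2}]^J$. Let $\mathcal U_1$ be the set of $u\in[-1,1]^J$ that take both values $1$ and $-1$ in every run. Define
$$
m_u^+=\sup_\Theta(\hat\tau-\rho_u),\qquad m_u^-=\inf_\Theta(\hat\tau-\rho_u).
$$
Let $\mathcal J$ be the largest Fisher information in $\mathcal D$ about a single coordinate $u_j$ at $P_{0,0}$. If the outcome density to the right of the cutoff is at least $\underline f$ on the cells under $P_{0,0}$, then
$$
\mathcal J\le\frac{Cn\delta^2}{\ell\,\underline f}\int_0^{Bh}\chi(x)^2dx.\tag{A.5}
$$

We use three conditions.

**(R1)** $J\le e^{2k}$, $\ e^{-k}\le\delta\sqrt N\le1/k$, $\ \|g\|_\infty+\delta\le N^{-1/2}$, and $\|g'\|_\infty+\delta/\ell\le C/k$.

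**(R2)** $\mathcal J\le1$.

**(R3)** For every $u\in\mathcal U_0$, draw $\mathcal D$ from $P_{0,u}$ and, independently, $s_1$ uniformly from $[-N^{-1/2},N^{-1/2}]$. With probability at least $1-Ck^{-5}$,
$$
m^+_{u'}\ge m^+_u\quad\text{and}\quad m^-_{u'}\le m^-_u-\delta/(2k^2)\qquad\text{for all }u'\in\mathcal U_1.\tag{A.6}
$$

Under (R1), the complier densities lie in $[1/2,2]$ for large $k$ and $n$.

**Lemma 4.** *Under (R1) and (R2), for large $k$, there are priors $\nu_0,\nu_1$ on $u$ with $\nu_0(\mathcal U_0)=1$ and $\nu_1(\mathcal U_1)\ge1-k^{-5}$, such that the laws of $\mathcal D$ under the two mixtures of $P_{0,u}$ are within $e^{-4k}$ in total variation.*

*Proof.* Let $V$ be uniform on $\{0,\dots,2k-1\}$. Take the coordinates of $u$ to be independent copies of $\cos(\pi(V+1/2)/k)$ under $\nu_0$, and of $\cos(\pi V/k)$ under $\nu_1$. Expanding the cosine in complex exponentials shows that the moments agree up to order $2k-1$.

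Since $\cos(\pi/2k)\le1-k^{-2}$, the prior $\nu_0$ is supported on $\mathcal U_0$. Under $\nu_1$, each of $\pm1$ has mass $1/(2k)$. Hence $\nu_1(\mathcal U_1^c)\le2Je^{-k^2/2}\le k^{-5}$.

Condition on everything in $\mathcal D$ except the positions, within their cells, of outcomes to the right of the cutoff. The law of this information does not depend on $u$, because $\psi_u$ vanishes at cell boundaries. Under either mixture, distinct cells are conditionally independent.

For cell $j$, the conditional likelihood ratio against $u_j=0$ is $\prod_i(1+u_j\eta_i)$, where $\eta_i$ is now the score of observation $i$ for $u_j$. Under $P_{0,0}$ these scores are conditionally independent and centered, and $nE\eta_i^2\le1$. Expand the product. The difference between its two prior means contains only products of at least $2k$ distinct scores, with coefficients bounded by two. By orthogonality, its second moment is at most
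$$
4\sum_{r\ge2k}\binom nr n^{-r}\le\frac8{(2k)!}.
$$
Summing over cells bounds the total variation distance by $J\sqrt{2/(2k)!}\le e^{-4k}$. ∎

**Lemma 5.** *Suppose that (R1)–(R3) hold, with $k$ above a sufficiently large constant and $n$ large. Then every $\hat c\in\mathcal C_n$ has absolute coverage error at least $ck^{-2}\delta\sqrt N$ at some $P_{s,u}$ with $|s_0|,|s_1|\le C/\sqrt N$.*

*Proof.* We may assume that coverage is at least $(1-\alpha)/2$ at all these distributions. By (A.2), the band covers exactly when
$$
s_0-s_1\in I_u:=[m_u^+-\hat c,\ m_u^-+\hat c].
$$

**Step 1.** Let $L_s$ be the likelihood ratio of $\mathcal D$ under $P_{s,u}$ against $P_{0,u}$. It does not depend on $u$, since $b'$ vanishes on $\mathcal I$. It equals $\prod_i(1+s_0v_{0i}+s_1v_{1i})$, where the $v_{di}$ are centered, bounded by $\|b'\|_\infty$, and zero unless $|X_i|\le Bh$.

Fix $C_0\ge1$ and $\sigma=C_0/\sqrt N$. Let $\overline L$ and $\underline L$ be the supremum and infimum of $L_s$ over $[-\sigma,\sigma]^2$. Each sum $N^{-1/2}\sum_iv_{di}$ has bounded exponential moments of every fixed order, and $N^{-1}\sum_iv_{di}^2$ has bounded mean. The inequalities $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$ now give two facts under $P_{0,u}$:

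- $E\overline L^2\le C$;
- for any $\epsilon>0$, there is $c>0$ with $P(\underline L<c)\le\epsilon$.

The constants depend on $C_0$.

**Step 2.** By Lemma 4, we can construct $(u^0,\mathcal D^0)$ and $(u^1,\mathcal D^1)$ on one space so that $u^j\sim\nu_j$, $\mathcal D^j\mid u^j\sim P_{0,u^j}$, and $P(\mathcal D^0\ne\mathcal D^1)\le e^{-4k}$. Draw $s_1$ independently as in (R3). Let $I^j$ be the interval $I_{u^j}$ computed from $\mathcal D^j$. When $s_0$ is uniform on $[-\sigma,\sigma]$, the average coverage under $\nu_j$ is
$$
\pi_j=E\,\frac1{2\sigma}\int_{-\sigma}^{\sigma}L_s(\mathcal D^j)\,1\{s_0-s_1\in I^j\}\,ds_0 .
$$

First take $C_0=1$. The Cauchy–Schwarz inequality gives
$$
(1-\alpha)/2\le\pi_0\le C\,P(|I^0|\ge\delta)^{1/2}+C\delta\sqrt N .
$$
Since $\delta\sqrt N\le1/k$, it follows that $P(|I^0|\ge\delta)\ge c_1$ for a constant $c_1>0$. This probability does not depend on $C_0$.

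Next, every point of $I^0$ is within $\hat c\le B/\sqrt N$ of $\hat\tau(1/2)-\rho_{u^0}(1/2)$. By (A.4), (R1), and Lemma 1, the latter is $O_P(N^{-1/2})$ uniformly. We can therefore fix $C_0$, and then $c$, so that the event
$$
\mathcal A=\{|I^0|\ge\delta,\quad s_1+I^0\subset[-\sigma,\sigma],\quad\underline L(\mathcal D^0)\ge c\}
$$
has probability at least $c_1/2$.

**Step 3.** Let $\mathcal B$ be the event that $\mathcal D^0=\mathcal D^1$, $u^1\in\mathcal U_1$, and (A.6) holds for $u^0$. Then $P(\mathcal B^c)\le Ck^{-5}$. On $\mathcal B$ we have $I^1\subset I^0$. On $\mathcal A\cap\mathcal B$ we also have $|I^0\setminus I^1|\ge\delta/(2k^2)$.

Complier densities are at least $1/2$, so $\|\rho_u-\rho_{u'}\|_\infty\le4\delta$ for all $u,u'$. Hence $|I^1\setminus I^0|\le8\delta$ whenever the data coincide. Apply the Cauchy–Schwarz inequality on $\mathcal B^c$, separating the cases of equal and unequal data. This yields
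$$
\pi_0-\pi_1\ge ck^{-2}\delta\sqrt N-Ck^{-5/2}\delta\sqrt N-Ce^{-2k}.
$$
By (R1), the first term dominates for large $k$. One of the two averages differs from $1-\alpha$ by at least half of $\pi_0-\pi_1$. ∎

### A.4 Three Constructions

All three constructions satisfy Assumptions S(a), S(c), and F for large $n$. Assumption S(b) is immediate when $\chi\equiv1$.

**Lemma 6 (Oscillation near the Cutoff).** *Let $k=\lceil\log n\rceil$ and $\kappa\in[1/M,1]$. If $Nh^\beta\ge k^{11+10\beta}$, then every $\hat c\in\mathcal C_n$ satisfies*
$$
\mathcal E_F(\hat c)\ge ck^{-2-10\beta}\sqrt Nh^\beta .
$$
*The same bound holds for $\mathcal E_{Q,\gamma}(\hat c)$ if $0<\gamma<1/2$ and $\sqrt Nh^\beta\ge N^{-\gamma/2}$.*

*Proof.* Take $f_A\equiv1$, $g=0$, and
$$
h_0=h/k^{10},\qquad\chi(x)=\varphi(x/h_0),\qquad\delta=c\,h_0^\beta,
$$
with $c$ small enough for S(b). Choose $\ell$ between $N\delta^2/k^9$ and twice that number so that the runs tile $\mathcal I$. This is possible because $Nh^{2\beta}\le1$ forces $w\to0$.

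Under either hypothesis, $N\delta\ge k^{10}$ for large $n$. Thus $\delta/\ell\le1/k$ and $J\le n$, and (R1) holds. By (A.5), $\mathcal J\le Cnh_0\delta^2/\ell\le C/k$, which gives (R2).

In the quantile case, the Hölder constant of $\delta\psi_u'$ is at most
$$
C\delta/\ell^{1+\gamma}\le k^CN^{-1-\gamma}\delta^{-1-2\gamma}\le k^{C'}N^{(1+\gamma)(\gamma-1/2)}\to0 .
$$
All densities are at most two, so Assumption Q($\gamma$) holds.

It remains to check (R3). By Markov's inequality, at most $k^5nh_0$ running variables lie in $[0,h_0]$, outside probability $k^{-5}$. Then $|\bar\chi|\le Ck^{-5}$ and $\|\hat R\|_\infty\le Ck^{-5}\delta$. Apply Lemma 1(iii) with $z=2k$ and a union bound. Outside probability $C/n$, we have $\|Z_d\|_\infty\le C\sqrt{k/N}$, and on every interval of length $4w$ the oscillation of $Z_d$ is at most
$$
C\big(\sqrt{wk/N}+k/N\big)\le Ck^{-5/2}\delta .
$$
Consequently $\hat F_d(y+4w)-\hat F_d(y)\ge3w$ for $0\le y\le1-4w$. Together with (A.3), this shows that $\hat Q_d$ moves by at most $4w$ over any subinterval of $\Theta$ of length $3w$. By (A.4), either estimator $\hat\tau$ oscillates by at most $\delta/(2k^2)$ on such a subinterval.

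Such a subinterval contains a full run, and so does its image under $Q_1$. For $u'\in\mathcal U_1$, the function $\rho_{u'}$ therefore takes both values $\pm\delta$ on it. Hence
$$
m_{u'}^+\ge\sup\hat\tau+\delta-\frac{\delta}{2k^2},\qquad m_{u'}^-\le\inf\hat\tau-\delta+\frac{\delta}{2k^2}.
$$
Since $|\rho_u|\le\delta(1-k^{-2})$ for $u\in\mathcal U_0$, this proves (A.6). Apply Lemma 5. ∎

**Lemma 7 (Oscillation between Observations).** *For $\kappa\in[1/M,1]$, every $\hat c\in\mathcal C_n$ satisfies $\mathcal E_F(\hat c)\ge N^{-1/2}/(\log n)^C$.*

*Proof.* Take $k=\lceil\log n\rceil$, $f_A\equiv1$, $g=0$, and $\chi\equiv1$. Divide $\mathcal I$ into $\lceil N\rceil$ equal *blocks*, and each block into $k^{22}$ runs. Set $\delta=\ell/k$. Conditions (R1) and (R2) follow directly from these choices and (A.5).

We have $\hat\tau_F=-S/\hat\kappa_1$, where $S(y)=\sum\omega_i1\{Y_i\le y\}$. We show that, outside probability $Ck^{-5}$, $S$ attains both its maximum and its minimum over $\Theta$ on intervals longer than $2w$. Each such interval contains a run, so $m_{u'}^+=\sup\hat\tau_F+\delta$ and $m_{u'}^-=\inf\hat\tau_F-\delta$ for $u'\in\mathcal U_1$. This gives (R3), and Lemma 5 then gives the result.

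**Step 1.** Condition on running variables in $\Omega_n$. Outside probability $1/n$, each block contains at most $Ck$ window outcomes, so $S$ oscillates by at most $C_1k/N$ on a block. Call a block endpoint in $\Theta$ *marked* if $S$ there is within $C_1k/N$ of its maximum or minimum over such endpoints. Every extremizer of $S$ over $\Theta$ is within one block length of a marked point.

The marks depend only on the location of each outcome relative to the block endpoints. The law of these locations does not depend on $u$, so we may count marks under $u=0$. Then $S=Z_0+Z_1$ has the covariance of $(\sum\omega_i^2)^{1/2}\mathbb B$, where $\mathbb B$ is a Brownian bridge. By Lemma 3 and the modulus of continuity of $\mathbb B$, outside probability $C/n$ every marked $y$ has $\mathbb B(y)$ within $\epsilon=k^5N^{-1/2}$ of the maximum or minimum of $\mathbb B$ over $\Theta$.

On $[0,1-a]$, the law of $\mathbb B$ has density at most $a^{-1/2}$ with respect to Wiener measure. Independence of increments and the reflection principle therefore give
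$$
P\Big(\mathbb B(y)\ge\max_\Theta\mathbb B-\epsilon\Big)\le\frac{C\epsilon^2}{\sqrt{(y-a)(1-a-y)}} .
$$
The same bound holds for the minimum. Sum over block endpoints, bounding the two outermost probabilities by one. The sum is at most $C(1+N\epsilon^2)\le Ck^{10}$. Thus there are at most $k^{15}$ marked points, outside probability $Ck^{-5}$.

**Step 2.** Return to $P_{0,u}$ and condition also on the block containing each outcome. Positions within blocks are independent and have densities at most $CN$. There are at most $Ck$ window outcomes within three block lengths of any marked point. Consider these outcomes together with $a$ and $1-a$. The probability that two of them are within $2w$ of each other, for some marked point, is at most
$$
Ck^{15}k^2Nw\le Ck^{-5}.
$$
Otherwise the intervals of constancy at the extrema are longer than $2w$. ∎

**Lemma 8 (Oscillation under Heaps).** *Let $0\le\gamma<1/2$ and $\kappa\in[1/M,1)$. Take $k=\lceil\log n\rceil$ if $\gamma>0$, and take $k$ to be a sufficiently large constant if $\gamma=0$. For large $n$, every $\hat c\in\mathcal C_n$ satisfies $\mathcal E_{Q,\gamma}(\hat c)\ge ck^{-24}N^{-\gamma/2}$.*

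*Proof.* **Step 1: the distributions.** Choose $\Lambda$ between $k^{-40}N^{-\gamma}/2$ and $k^{-40}N^{-\gamma}$ so that $\Theta$ splits into intervals $\Theta_j$ of length $\Lambda$. Let $y_j$ be their centers. Put
$$
W=k^{-5}N^{-1/2},\qquad w=k^{-11}N^{-1/2},\qquad H=k\sqrt{\Lambda/N},\qquad\delta=H/k^3 .
$$
Then $\delta/\ell=H/w\le k^{-8}N^{-\gamma/2}$, and $\sqrt{k/N}=o(\Lambda)$ as $n\to\infty$. The runs are $[y_j-w/2,y_j+w/2]$. Take $\chi\equiv1$ and
$$
g(y)=H\sum_j\Big[\varphi\Big(\frac{y-y_j}W\Big)+\varphi\Big(\frac{y-y_j}w\Big)\Big],\qquad
f_A(y)=\frac12+a+\frac{\Lambda}{2w\int\varphi}\sum_j\varphi\Big(\frac{y-y_j}w\Big).
$$
Thus $f_A$ is a density with a heap of mass $\Lambda/2$ around each center. The function $g$ will force the smallest value of $\hat\tau_Q-\tau_Q$ to occur where $Q_1$ is near a center. In terms of the distance $r$ to the nearest center,
$$
g=2H\text{ if }r\le w/2,\qquad g\le H\text{ if }r\ge w,\qquad g\ge H\text{ if }r\le W/2,\qquad g=0\text{ if }r\ge W.\tag{A.7}
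$$

The Hölder constant of $R_u'$ is at most $C(H/w)\ell^{-\gamma}\le Ck^{-8+14\gamma}\le C/k$, so Q($\gamma$)(a) holds. An interval of length $v\le1$ has $f_A$-mass at most $v+\Lambda v/(2w)$ if $v\le w$, and at most $3v/2+\Lambda$ otherwise. Since $\Lambda\le w^{2\gamma}$, both bounds are at most $3v^{2\gamma}$. This gives Q($\gamma$)(b).

Condition (R1) holds because $J\le k^3/\Lambda$ and $\delta\sqrt N=k^{-2}\sqrt\Lambda$. Since $\kappa<1$, we can take $\underline f=c\Lambda/w$ in (A.5). Hence $\mathcal J\le CNk^3\delta^2/\Lambda=C/k$, which gives (R2). The rest of the proof verifies (R3).

**Step 2: a regular event.** Fix $u\in\mathcal U_0$. By Lemma 1 and union bounds, the following hold outside probability $Ck^{-5}$:

- $\|Z_d\|_\infty\le C\sqrt{k/N}$;
- $Z_d$ oscillates by at most $C\sqrt{k\Lambda/N}$ on each $[y_j-\Lambda,y_j+\Lambda]$;
- $Z_0$ oscillates by at most $C\sqrt{w\log n/N}$ on every interval of length $3w$, and so does $Z_1$ on every such interval at distance at least $W/4$ from all centers.

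For the second statement take $z=k$, so that the failure probability is $Ce^{-k}/\Lambda\le k^{-5}$. For the third take $z=2\log n$, and note that the relevant densities are at most two.

By (A.3), $|\hat Q_d(\theta)-\theta|\le\Lambda/8$ on $\Theta$, and $\hat Q_d(\theta)-\theta$ oscillates by at most $3H$ on each $\Theta_j$. Put
$$
V=\hat\tau_Q-g(\hat Q_1),\qquad t_j=\hat Q_1(y_j)-y_j .
$$
By (A.4), $\operatorname{osc}_{\Theta_j}V\le2\delta+C\sqrt{k\Lambda/N}\le H/10$. For any amplitude vector $v\in[-1,1]^J$, let $Q_{1,v}$ be the corresponding quantile function. On $\Theta_j$,
$$
\hat\tau_Q-\rho_v=V+g(\hat Q_1)-R_v(Q_{1,v}),\tag{A.8}
$$
$$
|\hat Q_1(\theta)-\theta-t_j|\le3H,\qquad|Q_{1,v}(\theta)-\theta+s_1|\le3H .\tag{A.9}
$$

Choose indices $j^+$ and $j^-$ with $\sup_{\Theta_{j^+}}V=\sup_\Theta V$ and $\inf_{\Theta_{j^-}}V=\inf_\Theta V$. They do not depend on $s_1$. Outside probability $6W\sqrt N=6k^{-5}$, we have $|t_j+s_1|>3W$ for both indices. Then (A.9) gives $2W<|\hat Q_1-Q_{1,v}|<\Lambda/4$ on these two intervals. On either interval, if one of $\hat Q_1(\theta)$ and $Q_{1,v}(\theta)$ lies in the run, both $g$ and $R_v$ vanish at the other.

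**Step 3: the supremum.** Take $j=j^+$ and $\theta=y_j-t_j$. Since $3H\le w/2$, the point $\hat Q_1(\theta)$ lies in the run. By (A.7) and (A.8), $m_v^+\ge\sup V+1.9H$ for every $v$.

At any index where $Q_{1,v}$ lies in a run, (A.8) is at most $\sup V+\delta$. The set of these indices does not depend on $v$, and neither does $\rho_v$ outside it. Hence $m_v^+$ does not depend on $v$.

**Step 4: the infimum.** Take $j=j^-$ and the index $y_j+s_1$. There $Q_{1,u}$ lies in the run, so $m_u^-\le\inf V-1.8H$.

Now let $\theta$ be any index with $\hat\tau_Q(\theta)-\rho_u(\theta)<\inf V-1.5H$. By (A.8),
$$
R_u(Q_{1,u}(\theta))-g(\hat Q_1(\theta))>1.5H .
$$
By (A.7), $Q_{1,u}(\theta)$ is within $w$ of some center $y_j$, and $\hat Q_1(\theta)$ is more than $W/2$ from every center.

For $u'\in\mathcal U_1$, choose $\theta'$ such that $Q_{1,u'}(\theta')$ lies in run $j$ and $\rho_{u'}(\theta')=2H+\delta$. Both indices belong to $\Theta_j$, and (A.9) gives $|\theta'-\theta|\le2w$. Thus $|\hat Q_d(\theta')-\hat Q_d(\theta)|\le3w$ for both $d$. In particular, $\hat Q_1$ stays at least $W/4$ from all centers, where $|\hat R'|\le CH/W$. By (A.4),
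$$
|\hat\tau_Q(\theta')-\hat\tau_Q(\theta)|\le C\frac{Hw}W+C\sqrt{\frac{w\log n}N}\le\frac{\delta}{2k^2}.
$$
The last inequality uses $Hw/W=\delta/k^3$ and $N^{-3/4}\sqrt{\log n}=o(\delta/k^2)$, which holds because $\gamma<1/2$.

Since $\rho_u\le2H+\delta(1-k^{-2})$, we conclude that
$$
m_{u'}^-\le\hat\tau_Q(\theta)-\rho_u(\theta)-\delta/(2k^2).
$$
Taking the infimum over these $\theta$ proves (A.6). Lemma 5 gives the bound $ck^{-4}\sqrt\Lambda$, as required. ∎

### A.5 Proofs of Theorems 1 and 2

For Theorem 1, let $k=\lceil\log n\rceil$. If $Nh^\beta\ge k^{11+10\beta}$, then $r_F\le2\sqrt Nh^\beta$ and Lemma 6 applies. Otherwise $r_F\le2k^{11+10\beta}N^{-1/2}$ and Lemma 7 applies.

For Theorem 2(i), use Lemma 6 when $\sqrt Nh^\beta\ge N^{-\gamma/2}$, and Lemma 8 otherwise. Part (ii) is Lemma 8 with $\gamma=0$. Every construction keeps $\kappa$ fixed. ∎

### A.6 Proof of Theorem 3

Condition on running variables in $\Omega_n$. We write $\tilde O(x)$ for a quantity bounded by $C(\log n)^Cx$, uniformly in its arguments and over the class, outside probability $Cn^{-2}$. Constants in this proof do not depend on $B$. Note that $h^\beta\le N^{-1/2}$.

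**Step 1: discretization.** Choose a grid of $O(n)$ points containing $a$, $1-a$, and $\infty$. Choose it so that each interval it defines has an expected number of window outcomes at most one and $F_d$-mass at most $1/n$. In the quantile case, include also $Q_d(\theta)$ for $\theta$ in a $1/n$-net $\Theta_n$ of $\Theta$.

Each grid interval contains $\tilde O(1)$ window outcomes. The fits $\hat\mu_d(x,\cdot)$, $|x|\le h$, are weighted empirical distribution functions with weights $O(1/N)$. Hence $Z_d$, $Z_d^\xi$, and $Z_d^*$ oscillate by $\tilde O(1/N)$ on each grid interval.

The proof of Lemma 1, applied to the coefficients of the fits, gives $\hat\mu_d-\mu_d=\tilde O(N^{-1/2})$ on the window. Given the data, $Z_d^*(y)-Z_d^\xi(y)$ is therefore Gaussian with variance $\tilde O(N^{-2})$. A union bound over the grid yields $Z_d^*-Z_d^\xi=\tilde O(1/N)$.

For $z=(z_0,z_1)$, define $\zeta_d[z](y)=[z_d(y)-F_d(y)z_d(\infty)]/\kappa_d$. Expanding the ratios gives
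$$
\hat F_d-F_d=\zeta_d[Z]+\tilde O(N^{-1}+h^\beta),\qquad\mathbb F_d^*=\zeta_d[Z^\xi]+\tilde O(N^{-1}).\tag{A.10}
$$

**Step 2: quantiles.** Let $\epsilon_Q=r_Q/\sqrt N$ and $q_d=1/f_d(Q_d)$. Take $\theta\in[3a/4,1-3a/4]$. By (A.1) and (A.10),
$$
F_d(\hat Q_d(\theta))=\theta-\zeta_d[Z](\hat Q_d(\theta))+\tilde O(N^{-1}+h^\beta).
$$
Thus $\hat Q_d(\theta)$ lies in the interval of Q($\gamma$)(a), which has length at most $M$, and $\hat Q_d-Q_d=\tilde O(N^{-1/2})$.

By Q($\gamma$)(b), a subinterval of length $\tilde O(N^{-1/2})$ has conditional probability $\tilde O(N^{-\gamma})$. Lemma 1 bounds the oscillation of $Z_d$ on all such subintervals by $\tilde O(N^{-(1+\gamma)/2})$. The same bound holds for $Z_d^\xi$, whose increments are conditionally Gaussian with variance $\tilde O(N^{-1-\gamma})$. Since $q_d$ is Hölder of order $\gamma$,
$$
\hat Q_d-Q_d=-q_d\,\zeta_d[Z](Q_d)+\tilde O(\epsilon_Q).
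$$
Taking differences at distance $N^{-1/2}$ gives $\hat q_d=q_d+\tilde O(r_Q)$ on $\Theta$. Therefore
$$
\hat q_d\,\mathbb F_d^*(\hat Q_d)=q_d\,\zeta_d[Z^\xi](Q_d)+\tilde O(\epsilon_Q).
$$

**Step 3: a common Gaussian approximation.** For $\tau_F$, let $\Psi(z)$ be the maximum of $|\zeta_1[z]-\zeta_0[z]|$ over grid points in $\Theta$. For $\tau_Q$, let it be the maximum of $|q_1\zeta_1[z](Q_1)-q_0\zeta_0[z](Q_0)|$ over $\Theta_n$. Let $r$ and $T^*$ be the corresponding rate and bootstrap statistic, and let $T=\sup_\Theta|\hat\tau-\tau|$. Steps 1 and 2 give
$$
T=\Psi(Z)+\tilde O(r/\sqrt N),\qquad T^*=\Psi(Z^\xi)+\tilde O(r/\sqrt N).
$$
The map $\Psi$ is Lipschitz in the maximum norm. Put $\epsilon=C(\log n)^Cr/\sqrt N$. By Lemma 3, $T$ can be coupled with $\Psi(G)$ within $\epsilon$, outside probability $C/n$. By Lemma 3 and Markov's inequality, the same holds for the conditional law of $T^*$, on a data event of probability at least $1-C/n$.

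**Step 4: anti-concentration.** Each linear functional in $\Psi$ has variance at least $c/N$ at $G$. To see this, evaluate it at $Z$, condition on the $D_i$, and retain only treated observations to the right of the cutoff. Let $y$ be the argument of $Z_1$, so that $F_1(y)\in[a/2,1-a/2]$. The variance is at least
$$
c\sum_{X_i\ge0}\omega_i^2\,\mu_1(X_i,y)\big[\mu_1(X_i,\infty)-\mu_1(X_i,y)\big].
$$
At $x=0^+$, the last two factors are at least $\kappa F_1(y)$ and $\kappa(1-F_1(y))$. In the window, each is thus at least $\kappa a/2-2Mh$. Lemma 1(i) proves the claim.

Nazarov's inequality (Nazarov, 2003; Chernozhukov, Chetverikov, and Kato, 2017) states that the maximum of $m$ jointly Gaussian centered variables with variances at least $\sigma^2$ falls in any interval of length $\epsilon$ with probability at most $\epsilon(\sqrt{2\log m}+2)/\sigma$. Applied to the functionals and their negatives, it gives
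$$
\sup_xP\big(x\le\Psi(G)\le x+\epsilon\big)\le C\epsilon\sqrt{N\log n}.\tag{A.11}
$$

**Step 5: coverage.** Let $c_G$ be the quantile function of $\Psi(G)$. By Step 3, outside probability $C/n$ the untruncated bootstrap quantile lies between
$$
c_G(1-\alpha-C/n)-\epsilon\qquad\text{and}\qquad c_G(1-\alpha+C/n)+\epsilon .
$$
We may assume $\epsilon\sqrt N\le1$, since the theorem is trivial otherwise. Lemma 1 gives $E\Psi(Z)\le C/\sqrt N$. By Markov's inequality and Lemma 3, the upper endpoint is then at most $C/\sqrt N$, so truncation has no effect on this event when $B$ is large.

Comparing $T$ with the two endpoints and using (A.11), we obtain
$$
|P(T\le\hat c)-(1-\alpha)|\le C\epsilon\sqrt{N\log n}+C/n .
$$
Integrating over the running variables completes the proof. ∎
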